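\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\SU}{\mathrm{SU}(2)}
\newcommand{\W}{\overline{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\begin{center}
{\large\textbf{Orbits of finite sets of rotations and the\\ Ajtai--Koml\'os--Tusn\'ady logarithm}}

\vspace{5mm}

{\footnotesize \textbf{Keywords:} optimal transportation, irregularities of distribution,\\ quantization of measure, Hecke operator, integer quaternions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The best $N$ points on the sphere $S^2$ approximate the uniform measure in the Wasserstein metric $W_2$ with an error of order $N^{-1/2}$, whereas independent random points lose a factor $\sqrt{\log N}$. We prove that no set of rotations avoids this loss. For any $N$ rotations with any weights, the $W_2$ distance from the orbit of $x$ to the uniform measure is $\gg \sqrt{(\log N)/N}$ in quadratic mean over $x$. For the Lubotzky--Phillips--Sarnak sets of prime norm this is the exact order for all $x$ outside a set of any prescribed positive measure. The exponent $2$ is critical: for $1\le p<2$, every orbit of the integer quaternions in a ball attains the order $N^{-1/2}$ in $W_p$. Together with a random construction, this determines the optimal order for orbits, for all $1\le p<\infty$, on every homogeneous space of a compact, connected Lie group except the real projective plane. The main tool is a converse of Borda's smoothing inequality, valid on average over the orbits under a growth condition.
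\end{abstract}

\section{Introduction}

Let $\sigma$ be the uniform probability measure on the unit sphere $S^2$. A probability measure supported on $N$ points is at Wasserstein distance\footnote{We write $a\ll b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if $a\ll b\ll a$. Constants may depend on the space, on the exponents, and on any parameter shown as a subscript. They never depend on $N$ or on the base point $x$.} $W_p\gg N^{-1/2}$ from $\sigma$, and a well chosen set attains this order. An independent sample does not. Ajtai, Koml\'os and Tusn\'ady \cite{AKT} discovered that in dimension two the fluctuations at different scales add up to an extra factor $\sqrt{\log N}$, already for $p=1$. By a theorem of Ambrosio, Stra and Trevisan \cite{AST}, the empirical measure $\mu_N$ of $N$ independent uniform points on $S^2$ satisfies
\begin{equation}\label{ast}
\E W_2^2(\mu_N,\sigma)\sim\frac{\log N}{N}.
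\end{equation}
See \cite{AGGT} for the limits with other exponents on the flat torus.

Lubotzky, Phillips and Sarnak \cite{LPS1,LPS2} distribute points on the sphere by choosing rotations $g_1,\dots,g_N$ once and for all, and applying them to an arbitrary base point $x$. The averaging operators of their sets have the smallest possible spectral radius. Borda \cite{BOR} proved a Berry--Esseen type smoothing inequality for $W_2$, and deduced that these sets approximate the Haar measure of $\SO$ with the optimal order $N^{-1/3}$. On the sphere, for which the sets were designed, the same inequality gives only the order $\sqrt{(\log N)/N}$ of a random sample. This raises two questions. Is the logarithm really there? And could other rotations remove it?

For a Borel probability measure $\nu$ on $\SO$ and $x\in S^2$, let $\nu_x$ be the image of $\nu$ under $g\mapsto gx$. We call $\nu_x$ the orbit of $x$. A single orbit can be made to be any measure we like, so we consider
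\[ \W_p(\nu)=\left(\int W_p^p(\nu_x,\sigma)\dd\sigma(x)\right)^{1/p}. \]
Our main result is a form of the Ajtai--Koml\'os--Tusn\'ady lower bound which assumes nothing about the rotations.

\begin{thm}\label{main}
There is a universal constant $c>0$ such that every probability measure $\nu$ on $\SO$ supported on at most $N$ points satisfies
\[ \W_2(\nu)\ge c\sqrt{\frac{\log N}{N}}. \]
\end{thm}

This is a statement on irregularities of distribution. Graham \cite{GR} proved one for the initial segments of a sequence on the circle, where $W_p$ reduces to the classical $L^p$ discrepancy. That obstruction is absent on tori of higher dimension, as Brown and Steinerberger \cite{BS} showed. On the sphere, the order $N^{-1/2}$ is attained by the spherical ensemble \cite{BGM} and by spherical designs of optimal size \cite{BC}. Wasserstein estimates for arithmetic point sets appear in \cite{BG,BUG}. To our knowledge, no lower bound beyond $N^{-1/2}$ was known for arbitrary sets of rotations, or even for those of Lubotzky, Phillips and Sarnak.

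By Theorem \ref{main}, the latter sets are of optimal order for $\W_2$. For them we can also rule out that the mean is carried by a few bad orbits. Let $n\equiv1\pmod 4$ be a prime. There are $N=n+1$ integer quaternions $z$ with $|z|^2=n$ whose real part is positive and odd. Each acts on the sphere of unit imaginary quaternions by $x\mapsto zxz^{-1}$.

\begin{thm}\label{hecke}
Let $\nu$ be the uniform measure on these $N$ rotations. For every $\varepsilon>0$,
\[ \sqrt{\frac{\log N}{N}}\ll_{\varepsilon} W_2(\nu_x,\sigma)\ll\sqrt{\frac{\log N}{N}} \]
holds for all $x$ outside a set of $\sigma$-measure at most $\varepsilon$. The upper bound holds for every $x$.
\end{thm}

For random points the logarithm is present for every finite $p\ge 1$, so one might expect Theorem \ref{main} to extend to $p<2$. It does not. It suffices to replace the quaternions on a sphere by those in a ball.

\begin{thm}\label{ball}
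Let $R\ge1$, and let $\nu$ be the image in $\SO$ of the uniform measure on the $N$ quaternions $z\in\mathbb{Z}^4$ with $0<|z|\le R$. For every $1\le p<2$,
\[ \sup_{x\in S^2}W_p(\nu_x,\sigma)\ll N^{-1/2}. \]
\end{thm}

The definitions of $\nu_x$ and $\W_p$ make sense on any compact homogeneous Riemannian manifold, with $\sigma$ the normalized volume. With one exception, we can determine the optimal order on all of them.

\begin{thm}\label{classification}
Let a compact, connected Lie group $G$ act transitively by isometries on a Riemannian manifold $M$ of dimension $d\ge1$ which is not a real projective plane. For $1\le p<\infty$ and $N\ge2$ let
\[ r_N=\begin{cases}\sqrt{(\log N)/N}&\text{if $M$ is a $2$-sphere and $p\ge2$},\\ N^{-1/d}&\text{otherwise}.\end{cases} \]
Every probability measure $\nu$ on $G$ supported on at most $N$ points satisfies $\W_p(\nu)\gg r_N$. There exist $g_1,\dots,g_N\in G$ such that $\nu=N^{-1}\sum_i\delta_{g_i}$ satisfies $\sup_xW_p(\nu_x,\sigma)\ll r_N$.
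\end{thm}

Returning to $S^2$, we can also say how much of the logarithm in \eqref{ast} is unavoidable. That logarithm comes from all scales between $N^{-1/2}$ and $1$. A good choice of rotations removes the scales above $N^{-1/3}$, and only those, so that one third remains. The next result makes this precise in the limit $p\to2^+$.

\begin{thm}\label{third}
Let $2<p\le4$. As $N\to\infty$,
\[ 3^{-1/2}-o(1)\le\sqrt{\frac{N}{\log N}}\,\inf_{|\mathrm{supp}\,\nu|\le N}\W_p(\nu)\le3^{-1/p}+o(1), \]
where $\nu$ runs over probability measures on $\SO$. The upper bound also holds for $p=2$.
\end{thm}

Finally, the optimal order in Theorem \ref{main} is attained by every random walk that equidistributes, whether or not it has a spectral gap.

\begin{thm}\label{walk}
Let $Y_1,Y_2,\dots$ be i.i.d.\ in $\SO$, and assume that $S_n=Y_1\cdots Y_n$ converges in law to the Haar measure. Then for $N\ge 2$,
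\[ \sup_{x\in S^2}\E W_2^2\Big(\frac1N\sum_{n=1}^N\delta_{S_nx},\sigma\Big)\ll\frac{\log N}{N} \]
with an implied constant depending on the law of $Y_1$.
\end{thm}

The proof of Theorem \ref{main} has two parts. First, $N$ points cannot fill the three-dimensional group at scales below $N^{-1/3}$. This forces fluctuations of Poisson size in the orbits, and hence a large negative Sobolev norm. Second, we need to pass from the Sobolev norm to $W_2$. For a single measure this is impossible, because a tight cluster contributes to the Sobolev norm at many scales but to the transport cost at only one. We show that such clusters spread out when the base point moves, which reverses the smoothing inequality on average over $x$ (Theorem \ref{converse}). Theorem \ref{ball} is possible because the fluctuations of a lattice are concentrated on a small set, and so are much smaller in $L^p$, $p<2$, than in $L^2$.

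We do not settle the case $p=\infty$, the projective plane with $p\ge2$, or the best constant at $p=2$ itself. We also do not know whether the lower bound of Theorem \ref{hecke} holds for arbitrary sets of rotations.

\section{Notation}\label{notation}

Let $\rho$ be the geodesic distance on $M$, which defines $W_p$. Norms $\|\cdot\|_p$ and densities are taken with respect to $\sigma$, and we identify a density with its measure. Let $P(t,x,y)$ be the heat kernel, and $P_t=e^{t\Delta}$. For bounded $t$, the spatial derivatives of order $j\ge0$ of $P(t,x,y)$ are $\ll t^{-(d+j)/2}e^{-c\rho(x,y)^2/t}$. In particular $W_p(\mu,P_t\mu)\ll\sqrt t$ for every probability measure $\mu$.

For $1<p<\infty$ with conjugate exponent $p'$, put $\|f\|_{-1,p}=\sup\{\int f\phi\dd\sigma:\|\nabla\phi\|_{p'}\le1\}$. If $f_0\ge a>0$ and $f_1\ge b\ge0$ are smooth probability densities, then
\begin{equation}\label{ledoux}
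W_p(f_0,f_1)\le\|f_0-f_1\|_{-1,p}\int_0^1((1-s)a+sb)^{1/p-1}\dd s,
\end{equation}
see \cite{PEY,LED} and \cite[Section 3.2]{BC}. In particular $W_p(f,\sigma)\le p\|f-1\|_{-1,p}$.

From now on $M=S^2$, except in the proof of Theorem \ref{classification}. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. Closed balls $B(y,r)\subset S^2$ refer to the Euclidean distance, so that $\sigma(B(y,r))=r^2/4$ for $r\le2$. Closed balls $B(g,r)\subset\SO$ refer to the distance $\|g-h\|$, and have Haar measure $\asymp r^3$ for $r\le 2$. If $a$ is a unit vector on the axis of $g^{-1}h$, then
\begin{equation}\label{axis}
|gx-hx|=\|g-h\|\,|x\times a|.
\end{equation}
We fix $c_0>0$ such that $P(r^2,y,y')\ge c_0r^{-2}$ whenever $r\le1$ and $|y-y'|\le2r$, and put $A_0=\max\{1,2/c_0\}$.

The entropy of a density is $\Ent(f)=\int\Phi(f)\dd\sigma$, where $\Phi(u)=u\log u-u+1\ge0$. It decreases along the heat flow. In nonnegative curvature the evolution variational inequality \cite{DS,ER} gives $\frac{\mathrm{d}}{\mathrm{d}t}\frac12W_2^2(P_t\mu,\sigma)\le-\Ent(P_t\mu)$, hence
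\begin{equation}\label{evi}
\int_0^\infty\Ent(P_t\mu)\dd t\le\tfrac12W_2^2(\mu,\sigma).
\end{equation}

Let $\pi_\ell$ be the representation of $\SO$ on the spherical harmonics of degree $\ell$. Put $\lambda_\ell=\ell(\ell+1)$ and $\widehat\nu(\ell)=\int\pi_\ell\dd\nu$. The component of $\nu_x$ of degree $\ell$ is $\widehat\nu(\ell)Z_x$, where $Z_x(y)=(2\ell+1)L_\ell(x\cdot y)$ and $L_\ell$ is the Legendre polynomial. Its squared norm $e_\ell(x)=\|\widehat\nu(\ell)Z_x\|_2^2$ satisfies
\begin{equation}\label{eell}
\int e_\ell\dd\sigma=\|\widehat\nu(\ell)\|_{\HS}^2,\qquad e_\ell(x)\le(2\ell+1)\|\widehat\nu(\ell)\|^2.
\end{equation}
In this notation the smoothing inequality \cite[Theorem 5]{BOR} states that for all $t>0$,
\begin{equation}\label{smoothing}
W_2(\nu_x,\sigma)\le\sqrt{2t}+2\Big(\sum_{\ell\ge1}\frac{e^{-\lambda_\ell t}}{\lambda_\ell}e_\ell(x)\Big)^{1/2}.
\end{equation}
We denote the mean of the series over $x$ by
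\[ E(\nu,t)=\sum_{\ell\ge1}\frac{e^{-\lambda_\ell t}}{\lambda_\ell}\|\widehat\nu(\ell)\|_{\HS}^2=\int\|P_{t/2}\nu_x-1\|_{-1,2}^2\dd\sigma(x). \]

\section{A converse of the smoothing inequality}

By \eqref{smoothing} we have $\W_2(\nu)\le2\delta+2E(\nu,2\delta^2)^{1/2}$ for all $\delta>0$. The second term is necessary.

\begin{thm}\label{converse}
Let $0<\delta\le1$ and $A\ge A_0$. Let $\nu$ be a probability measure on $\SO$ such that $\nu(B(g,r))\le Ar^2$ for all $g$ and all $r\ge\delta$. Then $E(\nu,2\delta^2)\ll_A\W_2(\nu)^2$.
\end{thm}

\subsection{Clusters}

For a probability measure $\mu$ on $S^2$ let $m_r(y)=\mu(B(y,r))$, and define
\begin{gather*}
\chi(\mu,r)=r^2\|P_{r^2}\mu-1\|_2^2,\qquad H(\mu,r)=r^2\,\Ent(P_{r^2}\mu),\\
C_K(\mu,r)=\int_{\{m_r\ge Kr^2\}}m_r\dd\mu.
\end{gather*}
The last quantity measures the close pairs in regions of high density. It vanishes if $K\ge1$ and $r>1$. Since $H(\mu,r)\le\frac43\int_{r^2/4}^{r^2}\Ent(P_t\mu)\dd t$, inequality \eqref{evi} gives
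\begin{equation}\label{Hsum}
\sum_{j\ge0}H(\mu,2^j\delta)\le W_2^2(\mu,\sigma)\qquad(\delta>0).
\end{equation}

\begin{lem}\label{single}
For $0<r\le1$ and $K\ge A_0$ we have
\begin{enumerate}
\item[(i)] $\chi(\mu,r)\le O_K(H(\mu,r))+O(C_K(\mu,r))$, where the second implied constant is universal;
\item[(ii)] $r^2\mu(m_r\ge A_0r^2)\ll H(\mu,r)$, and consequently $C_{A_0}(\mu,r)\le C_K(\mu,r)+O_K(H(\mu,r))$;
\item[(iii)] $C_{A_0}(\mu,r)\ll\chi(\mu,r)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f=P_{r^2}\mu$. Write $\mu=\mu'+\mu''$, where $\mu''$ is the restriction of $\mu$ to $\{m_r\ge Kr^2\}$. Partition $S^2$ into cells $Q$ of diameter at most $r$, each containing a ball of radius $\gg r$. Then $\mu'(Q)\le Kr^2$ for every cell. The Gaussian upper bound gives $P_{r^2}\mu'\le CK$ with a universal $C\ge1$, and also
\[ \|P_{r^2}\mu''\|_2^2=\iint P(2r^2,y,y')\dd\mu''(y)\dd\mu''(y')\ll r^{-2}\sum_Q\mu''(Q)^2\le r^{-2}C_K(\mu,r). \]
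Where $f\le2CK$ we have $(f-1)^2\ll_K\Phi(f)$. Elsewhere $1\le f\le2P_{r^2}\mu''$. This proves (i).

Let $Z=\{m_r\ge A_0r^2\}$. If $y\in Z$, then $f\ge c_0m_r(y)/r^2\ge2$ on $B(y,r)$. Hence for $j=0,1$,
\[ \int_{\{f\ge2\}}f^{1+j}\dd\sigma\ge\int_Z\int_{B(y,r)}P(r^2,y,y')f(y')^j\dd\sigma(y')\dd\mu(y)\gg\int_Z\Big(\frac{m_r}{r^2}\Big)^j\dd\mu. \]
For $u\ge2$ we have $u\ll\Phi(u)$ and $u^2\le4(u-1)^2$. Thus $j=0$ gives (ii), and $j=1$ gives (iii).
\end{proof}

The next lemma is where the group action enters. As in Kaufman's approach to projection theorems \cite{KA}, we fix a pair of points and integrate over the parameter. Let $\overline C_K(r)=\int C_K(\nu_x,r)\dd\sigma(x)$.

\begin{lem}\label{spread}
Let $A\ge A_0$, $b\ge4$, $r>0$ and $K=32Ab^2$. If $\nu(B(g,br))\le A(br)^2$ for all $g$, then
\[ \overline C_K(r)\le\frac4{b^2}\,\overline C_{A_0}(4br). \]
\end{lem}

\begin{proof}
Write $|\cdot|$ for the measure $\sigma\otimes\nu\otimes\nu$ of a set of triples $(x,g,h)$. Then $\overline C_K(r)=|\Omega_K(r)|$, where
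\[ \Omega_K(r)=\{(x,g,h):|gx-hx|\le r,\ \nu_x(B(gx,r))\ge Kr^2\}. \]
To each triple attach the set
\[ T(x,g,h)=\{k\in\SO:|kx-gx|\le r,\ \|k-g\|\le\|h-g\|\}. \]
Let $\Omega$ consist of the triples with $|gx-hx|\le r$ and $\nu(T(x,g,h))\ge Kr^2/2$.

Fix $x,g$ with $\nu_x(B(gx,r))\ge Kr^2$. Consider the restriction of $\nu$ to $\{h:|gx-hx|\le r\}$, and a median of $\|h-g\|$ for this measure. Every $h$ in this set whose distance from $g$ is at least the median gives a triple in $\Omega$. Therefore $|\Omega_K(r)|\le2|\Omega|$.

Now fix $g,h$ such that $(x,g,h)\in\Omega$ for some $x$. Let $D=\|g-h\|$ and $T=T(x,g,h)$. Since $T\subset B(g,D)$ and $\nu(T)\ge16A(br)^2$, the hypothesis forces $D>br$. By \eqref{axis}, for $s\le D$ the set $U_s=\{x':|gx'-hx'|\le s\}$ is a pair of caps around $\pm a$, and
\[ \frac{s^2}{2D^2}\le\sigma(U_s)=1-\sqrt{1-s^2/D^2}\le\frac{s^2}{D^2}. \]
Every point of $U_s$ is within distance $\sqrt2s/D$ of $a$ or $-a$. We have $x\in U_r$, so every $x'\in U_{br}$ is within distance $\sqrt2(b+1)r/D$ of $x$ or $-x$. For all $k\in T$ it follows that
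\[ |kx'-gx'|\le|kx-gx|+\|k-g\|\,\frac{\sqrt2(b+1)r}{D}\le4br. \]
As $\nu(T)\ge A_0(4br)^2$, this shows that $(x',g,h)\in\Omega_{A_0}(4br)$.

Thus the section of $\Omega$ at $(g,h)$ is contained in $U_r$, while that of $\Omega_{A_0}(4br)$ contains $U_{br}$. Since $\sigma(U_r)\le2b^{-2}\sigma(U_{br})$, integrating over $(g,h)$ gives $|\Omega|\le2b^{-2}|\Omega_{A_0}(4br)|$.
\end{proof}

\subsection{Proof of Theorem \ref{converse}}

\begin{proof}[Proof of Theorem \ref{converse}]
All sums run over the radii $r=2^j\delta\le1$, $j\ge0$. Apply Lemma \ref{spread} with $b=4$ and $K=512A$, followed by Lemma \ref{single}(ii) and \eqref{Hsum}:
\[ \sum_r\overline C_K(r)\le\frac14\sum_r\overline C_{A_0}(r)\le\frac14\sum_r\overline C_K(r)+O_A(\W_2(\nu)^2). \]
The sums are finite, so $\sum_r\overline C_K(r)\ll_A\W_2(\nu)^2$. The function $s\mapsto e^{4s}\|P_s\nu_x-1\|_2^2$ is nonincreasing, hence
\[ E(\nu,2\delta^2)=2\int\!\!\int_{\delta^2}^\infty\|P_s\nu_x-1\|_2^2\dd s\dd\sigma(x)\ll\sum_r\int\chi(\nu_x,r)\dd\sigma(x). \]
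Lemma \ref{single}(i) and \eqref{Hsum} complete the proof.
\end{proof}

\section{Lower bounds for orbits}

\subsection{Arbitrary sets of rotations}

The heat kernel $h_s(g)=\sum_{\ell\ge0}(2\ell+1)e^{-\lambda_\ell s}\,\mathrm{tr}\,\pi_\ell(g)$ of $\SO$ is positive, and
\begin{equation}\label{groupheat}
\iint h_s(g^{-1}g')\dd\nu(g)\dd\nu(g')=1+\sum_{\ell\ge1}(2\ell+1)e^{-\lambda_\ell s}\|\widehat\nu(\ell)\|_{\HS}^2.
\end{equation}
Keeping only the diagonal on the left is Montgomery's argument \cite{MO}, in the heat kernel form used in \cite{BDS}.

\begin{lem}\label{energy}
If $\sum_g\nu(\{g\})^2\ge\alpha>0$, then $E(\nu,t)\ge\alpha\big(\log(\alpha^{2/3}/t)-C\big)$ for all $t>0$, with a universal constant $C$.
\end{lem}

\begin{proof}
We may assume that $t\le T:=\alpha^{2/3}\le1$. Write $u=\ell+1/2$, so that $u^2=\lambda_\ell+1/4$. Comparison with an integral gives
\[ e^{-s/4}h_s(\mathrm{id})=\sum_{\ell\ge0}4u^2e^{-su^2}=\sqrt\pi s^{-3/2}+O(1/s). \]
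The left side of \eqref{groupheat} is at least $\alpha h_s(\mathrm{id})$. Multiply by $e^{-s/4}\sqrt{s-t}$ and integrate over $t\le s\le T$. For $\ell\ge1$,
\[ 2u\int_t^\infty e^{-su^2}\sqrt{s-t}\dd s=\sqrt\pi\,\frac{e^{-tu^2}}{u^2}\le\sqrt\pi\,\frac{e^{-\lambda_\ell t}}{\lambda_\ell}. \]
We obtain $\sqrt\pi\,\alpha(\log(T/t)-O(1))\le T^{3/2}+\sqrt\pi E(\nu,t)$, and $T^{3/2}=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\W_2(\nu)\gg N^{-1/2}$, we may assume that $N$ is large. We may also assume that $\W_2(\nu)^2\le(\log N)/N$. We first modify $\nu$ so that Theorem \ref{converse} applies with $\delta=N^{-2/5}$.

Let $\mathcal R=\{2^j\delta:j\ge0\}$. Let $s(g)$ be the largest $s\in\mathcal R$ with $\nu(B(g,s))\ge A_0s^2$, and put $s(g)=0$ if there is none. Note that $s(g)\le1$. As $\nu_x(B(gx,s))\ge\nu(B(g,s))$, Lemma \ref{single}(ii) and \eqref{Hsum} give $\int s(g)^2\dd\nu(g)\ll W_2^2(\nu_x,\sigma)$ for every $x$. Thus
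\begin{equation}\label{heavy}
\int s(g)^2\dd\nu(g)\ll\W_2(\nu)^2.
\end{equation}
Define $\tilde\nu$ by spreading the mass of each atom $g$ uniformly over $B(g,s(g))$. Atoms with $s(g)=0$ stay in place. By \eqref{heavy} and the triangle inequality, $\W_2(\tilde\nu)\ll\W_2(\nu)$. The mass that has been moved is $\ll\delta^{-2}(\log N)/N=o(1)$. So at least half of the mass remains on at most $N$ atoms, and $\sum_g\tilde\nu(\{g\})^2\ge1/(4N)$.

Consider a ball $B(h,r)$ with $r\in\mathcal R$. Group the atoms $g$ that send mass to it according to the value of $s=\max\{s(g),r\}$. All atoms of a group lie in $B(h,2s)$, hence in $B(g_0,4s)$ for any member $g_0$. Since $4s>s(g_0)$, their total mass is at most $16A_0s^2$. Each of them sends a fraction $\ll(r/s)^3$ of its mass to $B(h,r)$. Therefore
\[ \tilde\nu(B(h,r))\ll\sum_{s\in\mathcal R,\ s\ge r}s^2(r/s)^3\ll r^2, \]
and the same bound follows for all real $r\ge\delta$. Theorem \ref{converse} and Lemma \ref{energy} now yield
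\[ \W_2(\nu)^2\gg E(\tilde\nu,2\delta^2)\ge\frac1{4N}\Big(\frac2{15}\log N-O(1)\Big).\qedhere \]
\end{proof}

For $p>2$ the cost itself excludes clusters, and we can keep track of the constant.

\begin{proof}[Proof of the lower bound in Theorem \ref{third}]
We may assume that $\W_p(\nu)^2\le(\log N)/N$. Fix $0<\varepsilon<1/6$, and put $\delta=N^{-1/2+\varepsilon}$ and $\theta=N^{-1/2+\varepsilon/2}$. Let $q>2$ and $\eta=1-2/q$.

For a Lipschitz function $F$ there is a function $F^*$ with
\[ |F(y')-F(y)|\le\rho(y,y')F^*(y),\qquad\|F^*\|_2\ll\|\nabla F\|_q. \]
Indeed, by Morrey's inequality we can take a constant multiple of $(\mathcal M|\nabla F|^{q_0})^{1/q_0}$, where $2<q_0<q$ and $\mathcal M$ is the Hardy--Littlewood maximal operator.

Let $\|\nabla\phi\|_2\le1$ and $f=P_{\delta^2}\phi$. Then $\|\nabla f\|_2\le1$. The Sobolev embedding $H^\eta\subset L^q$ gives $\|\nabla f\|_q\ll\delta^{-\eta}$ and $\|\nabla^2f\|_q\ll\delta^{-1-\eta}$. With $\rho=\rho(y,y')$ we have
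\[ |f(y')-f(y)|\le\begin{cases}\rho\,\big(|\nabla f|(y)+\theta|\nabla f|^*(y)\big)&\text{if }\rho\le\theta,\\ \theta^{1-p/2}\rho^{p/2}f^*(y)&\text{if }\rho>\theta.\end{cases} \]
Integrate against a $W_p$-optimal coupling in which $y$ has law $\sigma$ and $y'$ has law $\nu_x$. Apply the Cauchy--Schwarz inequality, and take the supremum over $\phi$:
\[ \|P_{\delta^2}\nu_x-1\|_{-1,2}\le\big(1+O(\theta\delta^{-1-\eta})\big)W_p(\nu_x,\sigma)+O\big(\delta^{-\eta}\theta^{1-p/2}W_p(\nu_x,\sigma)^{p/2}\big). \]
Taking $L^2$ norms in $x$ leads to
\[ E(\nu,2\delta^2)^{1/2}\le\W_p(\nu)\Big(1+O\big(\delta^{-\eta}\,\theta/\delta\big)+O\big(\delta^{-\eta}(\W_p(\nu)/\theta)^{p/2-1}\big)\Big). \]
Both error terms tend to $0$ if $\eta$ is small enough in terms of $\varepsilon$ and $p$. By Lemma \ref{energy} with $\alpha=1/N$, we have $E(\nu,2\delta^2)\ge(1/3-2\varepsilon-o(1))(\log N)/N$. Let $\varepsilon\to0$.
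\end{proof}

\subsection{The Lubotzky--Phillips--Sarnak sets}

\begin{proof}[Proof of Theorem \ref{hecke}]
By \cite{LPS1,LPS2}, $\|\widehat\nu(\ell)\|\le2/\sqrt N$ for all $\ell\ge1$. The upper bound follows from \eqref{eell} and \eqref{smoothing} with $t=1/N$. For $0<r\le1$ and every $x$ we also obtain
\begin{equation}\label{ram}
\chi(\nu_x,r)\ll\frac1N,\qquad(\nu\otimes\nu)(\|g-g'\|\le r)\ll r^3+\frac1N.
\end{equation}
The second bound comes from \eqref{groupheat}, since $h_{r^2}\gg r^{-3}$ on $B(\mathrm{id},r)$.

For the lower bound we may assume that $N$ is large in terms of $\varepsilon$. Put $t=2/N$, $T=N^{-6/7}$ and
\[ D(x)=\sum_{\ell\ge1}\beta_\ell e_\ell(x),\qquad\beta_\ell=\int_t^{t+T}\big(e^{-\lambda_\ell s}-e^{-\lambda_\ell(s+T)}\big)\dd s. \]
We show that $D$ is large at most points, and then that clusters account for only a small part of it.

\medskip\noindent\emph{Step 1: low frequencies of $D$.} Let $Y$ be a fixed polynomial. Then
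\[ \int YD\dd\sigma=\iint\mathcal K(g^{-1}g')\dd\nu(g)\dd\nu(g'), \]
where
\[ \mathcal K(k)=\int_t^{t+T}(I(s)-I(s+T))\dd s,\qquad I(s)=\int Y(x)P(s,x,kx)\dd\sigma(x). \]
Let $\tau=\|k-\mathrm{id}\|$. Since $P(s,x,x)=1/s+O(1)$, the gradient bound for the heat kernel gives
\begin{equation}\label{Ilarge}
I(s)=\frac1s\int Y\dd\sigma+O_Y(1+\tau s^{-3/2}).
\end{equation}

For a second estimate let $\tau>0$, and let $a$ be the axis of $k$. The mean of $Y$ over the two circles $x\cdot a=\pm v$ is $Q(1-v^2)$, where $Q$ is a polynomial with degree and coefficients $O_Y(1)$. Under $\sigma$, the variable $|x\cdot a|$ is uniform on $[0,1]$, and $|y-o|^2$ is uniform on $[0,4]$ for a fixed point $o$. By \eqref{axis} we thus have $I(s)=P_sF(o)$, where
\[ F(y)=\frac{2Q(w)}{\tau^2\sqrt{1-w}}\,1_{\{w<1\}},\qquad w=\frac{|y-o|^2}{\tau^2}. \]
Split $F$ smoothly into a part supported in $\{w\le1/2\}$ and a part supported in $\{w\ge1/4\}$. The Laplacian of the first is $O_Y(\tau^{-4})$. The second has $L^1$ norm $O_Y(1)$, so it contributes $O_Y(s^{-1}e^{-c\tau^2/s})$. Hence
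\begin{equation}\label{Ismall}
I(s)=2Q(0)\tau^{-2}+O_Y(s\tau^{-4}).
\end{equation}

If $\tau^2\ge T$, use \eqref{Ismall} throughout; the main terms cancel in $\mathcal K$. If $\tau^2<T$, use \eqref{Ismall} for $s\le\tau^2$ and \eqref{Ilarge} for $s>\tau^2$. In both cases
\[ \mathcal K(k)=\Big(\int Y\dd\sigma\Big)\log_+\frac{T}{\max\{t,\tau^2\}}+O_Y\big(\min\{1,T^2\tau^{-4}\}\big). \]
By \eqref{ram} and a dyadic decomposition in $\tau$, the error term integrates to $O_Y(T^{3/2}+1/N)=O_Y(1/N)$. Taking $Y=1$ and keeping only the diagonal in the main term gives $\int D\dd\sigma\ge(\log N)/(8N)$. If instead $\int Y\dd\sigma=0$, then $\int YD\dd\sigma\ll_Y1/N$.

\medskip\noindent\emph{Step 2: high frequencies of $D$.} Let $f$ be a real function with $\|f\|_2=1$, orthogonal to the harmonics of degree less than $J$. We have $\int fe_\ell\dd\sigma=\mathrm{tr}(\widehat\nu(\ell)^*\widehat\nu(\ell)X)$, where $X=\int f(x)\,Z_x\otimes Z_x\dd\sigma(x)$. The Funk--Hecke formula and Bernstein's inequality $|L_j(\cos\vartheta)|\le(j\sin\vartheta)^{-1/2}$ give
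\begin{align*}
\|X\|_{\HS}^2&=(2\ell+1)^2\iint f(x)f(y)L_\ell(x\cdot y)^2\dd\sigma(x)\dd\sigma(y)\\
&\ll\ell^2\sup_{j\ge J}\int_0^\pi L_\ell(\cos\vartheta)^2|L_j(\cos\vartheta)|\sin\vartheta\dd\vartheta\ll\ell J^{-1/2}.
\end{align*}
Also $\|\widehat\nu(\ell)^*\widehat\nu(\ell)\|_{\HS}\ll\sqrt\ell/N$. Hence
\[ \Big|\int fD\dd\sigma\Big|\ll\frac{J^{-1/4}}N\sum_\ell\ell\beta_\ell\ll J^{-1/4}\,\frac{\log N}N. \]
As $J$ is arbitrary, Steps 1 and 2 show that $\|D-\int D\dd\sigma\|_2=o((\log N)/N)$. Thus $D\ge(\log N)/(16N)$ outside a set of measure $o(1)$.

\medskip\noindent\emph{Step 3: clusters.} There are universal constants $A\ge A_0$ and $c>0$ such that $\nu(B(g,r))\le Ar^2$ for $N^{-1/2}\le r\le cN^{-2/5}$. Indeed, the quaternions in question lie in two caps of radius $O(r\sqrt N)$ on the sphere $|z|^2=n$. The convex hull of each cap has volume $O(r^5N^2)$, which is less than the minimal volume $1/24$ of a lattice simplex. So the lattice points of a cap lie in a hyperplane. Fixing two suitable coordinates leaves a line, which meets the sphere at most twice. This gives $O(r^2N)$ points.

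Let $r$ run over the numbers $2^jN^{-1/2}\le\sqrt T$, $j\ge0$. Let $b\ge4$ and $K=32Ab^2$. By Lemma \ref{single}(i) and \eqref{Hsum},
\begin{align*}
D(x)&\le2\int_{1/N}^T\|P_s\nu_x-1\|_2^2\dd s\le6\sum_r\chi(\nu_x,r)\\
&\le O_b(W_2^2(\nu_x,\sigma))+O\Big(\sum_rC_K(\nu_x,r)\Big).
\end{align*}
For large $N$ we have $b\sqrt T\le cN^{-2/5}$. Lemma \ref{spread}, Lemma \ref{single}(iii) and \eqref{ram} then show that the last term has mean $O(b^{-2}(\log N)/N)$. If $b$ is large in terms of $\varepsilon$, this term is at most $(\log N)/(32N)$ outside a set of measure $\varepsilon/2$. Together with Step 2, this proves the theorem.
\end{proof}

\section{Integer quaternions in a ball}

Fix $x\in S^2$ and a unit imaginary quaternion $x^\perp$ orthogonal to it. Identify $\mathbb R+\mathbb Rx$ with $\mathbb C$, and write quaternions as $z=z_1+x^\perp z_2$ with $(z_1,z_2)\in\mathbb C^2$. Left multiplications by unit quaternions form the group $\SU$, and
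\begin{equation}\label{hopf}
\tan\frac{\rho(zxz^{-1},x)}2=\frac{|z_2|}{|z_1|}.
\end{equation}
In this section $k$ is Haar distributed in $\SU$, and $\Lambda_k=k\mathbb Z^4\subset\mathbb C^2$. This lattice is self-dual, and the point $y=k^{-1}xk$ has law $\sigma$. For $z\ne0$, the ratio $|(kz)_1|^2/|z|^2$ is uniform on $[0,1]$. None of the constants below depends on $x$.

\subsection{Lattice points in polydiscs}

\begin{lem}\label{count}
For every $1<p<2$ there is $\gamma\in(1/2,2/3]$ with the following property. For all $a,b>0$, the number $n(a,b)$ of nonzero $m\in\Lambda_k$ with $|m_1|\le a$ and $|m_2|\le b$ satisfies
\[ (\E\,n(a,b)^p)^{1/p}\ll(ab)^2+(ab)^{2\gamma}. \]
\end{lem}

\begin{proof}
We follow the method of Eskin, Margulis and Mozes \cite{EMM}. For a lattice $\Lambda$ of covolume $1$, let $\alpha_i(\Lambda)$ be the reciprocal of the least covolume of a sublattice of rank $i$; in particular $\alpha_4=1$. Let $a_s=\mathrm{diag}(e^{s/2},e^{-s/2})$. We claim that for $s\ge0$, $T>0$ and $1<q<2$,
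\begin{equation}\label{alphas}
\Pr(\alpha_i(a_s\Lambda_k)\ge T)\ll T^{-4}\quad(i=1,3),\qquad F(s):=\E\,\alpha_2(a_s\Lambda_k)^q\ll1.
\end{equation}

If $0\ne m\in\mathbb Z^4$ and $|a_skm|\le1/T$, then $|m|\le e^{s/2}/T$ and $|(km)_1|\le e^{-s/2}/T$. The latter event has probability at most $e^{-s}T^{-2}|m|^{-2}$. Summing over $m$ proves the claim for $\alpha_1$. The case of $\alpha_3$ follows, since $\alpha_3(a_s\Lambda_k)=\alpha_1(a_{-s}\Lambda_k)$ by duality, and $a_{-s}$ is conjugate to $a_s$ under $\SU$.

For $\alpha_2$, let $v,v'\in\mathbb C^2$ be orthonormal over $\mathbb R$. The projection of the square spanned by $kv,kv'$ to the first complex coordinate has signed area $\xi=u^*\mathsf Hu$. Here $u$ is a uniform unit vector, and $\mathsf H=(v'v^*-vv'^*)/(2i)$. This Hermitian matrix satisfies $2\,\mathrm{tr}\,\mathsf H^2-(\mathrm{tr}\,\mathsf H)^2=1$, so its eigenvalues differ by $1$. Thus $\xi$ is uniform on an interval of length $1$. For $\tau>0$ we deduce
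\begin{equation}\label{contract}
\E\,|a_\tau kv\wedge a_\tau kv'|^{-q}\le\E\min\{e^{-q\tau}|\xi|^{-q},e^{q\tau}\}\le C_qe^{-(2-q)\tau}.
\end{equation}

The covolumes of $\Lambda$ in rational subspaces satisfy
\[ \mathrm{cov}(L)\,\mathrm{cov}(L')\ge\mathrm{cov}(L\cap L')\,\mathrm{cov}(L+L') \]
by \cite[Lemma 5.6]{EMM}. Fix a rational plane of least covolume. Every other rational plane then has covolume at least $\max\{1,\alpha_1(\Lambda)\alpha_3(\Lambda)\}^{-1/2}$. Use \eqref{contract} for the fixed plane. For the others, note that $a_\tau$ changes areas by a factor of at most $e^\tau$. This gives
\[ \E\,\alpha_2(a_\tau k\Lambda)^q\le C_qe^{-(2-q)\tau}\alpha_2(\Lambda)^q+e^{q\tau}\big(1+\alpha_1(\Lambda)^2+\alpha_3(\Lambda)^2\big). \]
Take $\Lambda=a_s\Lambda_{k'}$, with $k'$ an independent copy of $k$, and average. The left side becomes $\E F(s')$, where $a_\tau ka_s\in\SU a_{s'}\SU$ and $s'\ge 0$. We have
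\[ |k_{11}|e^{(s+\tau)/2}\le e^{s'/2}=\|a_\tau ka_s\|\le e^{(s+\tau)/2}. \]
With probability at least $1/2$, therefore, $|s'-s-\tau|\le\log2$, in which case $F(s')\ge F(s+\tau)/4$. Hence
\[ F(s+\tau)\le8C_qe^{-(2-q)\tau}F(s)+O_\tau(1). \]
Fix $\tau$ so that the coefficient of $F(s)$ is at most $1/2$. Since $F\le e^{q\tau}$ on $[0,\tau]$, this proves \eqref{alphas}.

By symmetry we may assume that $a\le b$. Put $e^s=b/a$, $r=\sqrt{ab}$ and $\alpha_i=\alpha_i(a_s\Lambda_k)$. The map $a_s$ sends the polydisc into the ball of radius $2r$. Counting lattice points in a ball by successive minima gives
\[ n(a,b)\ll1_{\mathcal E}\sum_{i=1}^4r^i\alpha_i,\qquad\mathcal E=\{2r\alpha_1\ge1\}. \]
If $r\ge1$, the $L^p$ norm is $\ll r^4$. If $r<1$, then $\Pr(\mathcal E)\ll r^4$, and the term $i=1$ has $L^p$ norm $\ll r^{4/p}$. Fix $q\in(p,2)$. By H\"older's inequality and \eqref{alphas}, the other terms have $L^p$ norm $\ll r^{2+4/p-4/q}$. The lemma follows with $\gamma=\min\{2/3,\,1/2+1/p-1/q\}$.
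\end{proof}

\subsection{Small and large scales}

In this subsection $R$ is large, and $\nu$ is the image in $\SO$ of the uniform measure on the shell $\{z\in\mathbb Z^4:R/2<|z|\le R\}$, which has $\asymp R^4$ elements. Fix a smooth, radial, nonzero function $\kappa\ge0$ on $\mathbb C$ supported in the unit disc. For $0<\delta\le1$ let $\mathcal U_\delta$ be the Markov operator on $S^2$ whose kernel is proportional to $\kappa(\delta^{-1}\tan(\rho/2))$. The normalizing factor is $\asymp\delta^{-2}$.

A cap of radius $\delta$ contains about $V=R^4\delta^2$ points of the orbit on average. Independent points would have relative fluctuation $V^{-1/2}$. The next lemma improves the exponent.

\begin{lem}\label{small}
Let $p$ and $\gamma$ be as in Lemma \ref{count}. If $R^{-2}\le\delta\le R^{-2/3}$, then $\|\mathcal U_\delta\nu_x-1\|_p\ll V^{-\gamma}+\delta^2$.
\end{lem}

\begin{proof}
By \eqref{hopf}, up to a factor $\asymp1$ independent of $k$, the value of $\mathcal U_\delta\nu_x$ at $y=k^{-1}xk$ is
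\[ \Sigma(k)=\frac1V\sum_{z\in\Lambda_k,\ R/2<|z|\le R}\kappa\Big(\frac{z_2}{\delta z_1}\Big). \]
Since $\mathcal U_\delta\nu_x$ has mean $1$, it suffices to show that $\Sigma$ is within $O(\varepsilon)$ of some constant in $L^p$, where $\varepsilon=V^{-\gamma}/100+\delta^2$.

The nonzero terms satisfy $|z_1|\le|z|\le(1+\delta^2)|z_1|$. On these terms we can bound the indicator of the shell from above and below by $w_\pm(|z_1|/R)$. Here $w_\pm$ are smooth functions with values in $[0,1]$, which equal $1_{[1/2,1]}$ at distance more than $2\varepsilon$ from the endpoints, and satisfy $w_\pm^{(j)}\ll_j\varepsilon^{-j}$. Put $F_\pm(u_1,u_2)=w_\pm(|u_1|)\kappa(u_2/u_1)$. By Poisson summation, $\Sigma(k)$ lies between the two numbers
\[ \frac1V\sum_{z\in\Lambda_k}F_\pm\Big(\frac{z_1}R,\frac{z_2}{\delta R}\Big)=\sum_{m\in\Lambda_k}\widehat{F_\pm}(Rm_1,\delta Rm_2). \]
The terms $m=0$ are constants which differ by $O(\varepsilon)$.

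As a function of $\xi_1$, $\widehat{F_\pm}(\xi_1,\xi_2)$ is the planar Fourier transform of the radial function with profile $\psi(r)=w_\pm(r)r^2\widehat\kappa(r\xi_2)$. We have $\int|\psi^{(j)}|\ll\varepsilon^{1-j}(1+|\xi_2|)^{-4}$ for $1\le j\le5$. A radial function with profile $\psi$ supported in $[1/4,2]$ is a superposition of indicators of discs, so its Fourier transform is $\ll(1+|\xi_1|)^{-3/2}\int|\psi'|$. Applying this to the function and to its bi-Laplacian yields
\[ |\widehat{F_\pm}(\xi_1,\xi_2)|\ll(1+|\xi_1|)^{-3/2}(1+\varepsilon|\xi_1|)^{-4}(1+|\xi_2|)^{-4}. \]
With $S,T$ running over $1,2,4,\dots$, the terms $m\ne0$ contribute
\[ \ll\sum_{S,T}S^{-3/2}(1+\varepsilon S)^{-4}T^{-4}\,n\Big(\frac SR,\frac T{\delta R}\Big). \]
By Lemma \ref{count}, the $L^p$ norm of this sum is
\[ \ll\sum_{S,T}S^{-3/2}(1+\varepsilon S)^{-4}T^{-4}\Big(\frac{S^2T^2}V+\frac{(ST)^{2\gamma}}{V^\gamma}\Big)\ll\frac{\varepsilon^{-1/2}}V+V^{-\gamma}\ll V^{-\gamma}, \]
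where both steps use $\gamma\le2/3$.
\end{proof}

At large scales the sharp boundary of the shell requires an arithmetic input. Write $\pi_\ell(z)$ for the value of $\pi_\ell$ at the rotation defined by $z$. We use the Ramanujan bound for Hecke operators on the sphere, a consequence of Deligne's theorem \cite{DE,LPS1,LPS2}, in the form
\begin{equation}\label{deligne}
\Big\|\sum_{z\in\mathbb Z^4,\ |z|^2=n}\pi_\ell(z)\Big\|\ll_\eta n^{1/2+\eta}\qquad(\eta>0),
\end{equation}
uniformly in $n,\ell\ge1$. For odd $n$, one eighth of the sum is the Hecke operator, whose norm is at most $\sqrt n$ times the number of divisors of $n$. The power of $2$ in $n$ contributes a factor of at most $3$.

\begin{lem}\label{large}
If $1\le\ell\le R^{3/4}$, then $\|\widehat\nu(\ell)\|\ll R^{-21/10}$.
\end{lem}

\begin{proof}
Let $\varepsilon=R^{-6/5}$ and $\eta=1/50$. Let $w$ be a smoothing of $1_{[1/2,1]}$ at scale $\varepsilon$, as in the previous proof. Replacing the indicator of the shell by $w(|z|/R)$ affects $O(\varepsilon R^2)$ values of $|z|^2$. By \eqref{deligne}, it changes $\sum_z\pi_\ell(z)$ by $O(R^{9/5+2\eta})$. Poisson summation gives
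\[ \sum_{z\in\mathbb Z^4}w(|z|/R)\pi_\ell(z)=R^4\sum_{m\in\mathbb Z^4}\Psi(Rm), \]
where $\Psi$ is the Fourier transform of $w(|z|)\pi_\ell(z)$. The entries of $\pi_\ell$ are spherical harmonics of degree $2\ell$ on $S^3$. Hence $\Psi(0)=0$, and by \cite[Chapter IV]{SW},
\[ \Psi(\xi)=(-1)^\ell\,\frac{2\pi}{|\xi|}\,\pi_\ell(\xi)\int_0^\infty w(r)J_{2\ell+1}(2\pi|\xi|r)r^2\dd r\qquad(\xi\ne0). \]

For $j\ge1$ and $u\ge4j$ we have the uniform bound $J_j'(u)\ll u^{-1/2}$, see \cite{WA}. Bessel's equation reads $J_j=-u(u^2-j^2)^{-1}(uJ_j')'$, so integration by parts gives $\int_u^{u'}J_j\ll u^{-1/2}$ for $u'\ge u\ge4j$. The total variation of $w(r)r^2$ is $O(1)$. It follows that $\|\Psi(\xi)\|\ll|\xi|^{-5/2}$ for $|\xi|\ge R$. The terms with $|m|\le R^{1/5+\eta}$ thus contribute $O(R^{9/5+2\eta})$.

Since $\ell\le1/\varepsilon$, the derivatives of order $j$ of $w(|z|)\pi_\ell(z)$ have norm $\ll_j\varepsilon^{-j}$. So $\|\Psi(Rm)\|\ll_j(|m|/R^{1/5})^{-j}$ for every $j$, and the remaining terms contribute $O(1)$. Dividing by the size of the shell proves the lemma.
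\end{proof}

\begin{proof}[Proof of Theorem \ref{ball}]
We may assume that $1<p<2$. We first treat the shell measure $\nu$ with $R$ large. Let $\delta_j=2^jR^{-2}$, let $J$ be the largest index with $\delta_J\le R^{-2/3}$, and put $f_j=\mathcal U_{\delta_j}\cdots\mathcal U_{\delta_0}\nu_x$. Clearly $W_p(\nu_x,f_0)\ll R^{-2}$.

The operators $\mathcal U_\delta$ commute and are contractions on $L^p$. Lemma \ref{small} therefore gives $\|f_j-1\|_p\ll4^{-\gamma j}+\delta_j^2$. They are also self-adjoint, and integration along geodesics shows that $\|\mathcal U_\delta\phi-\phi\|_{p'}\ll\delta\|\nabla\phi\|_{p'}$. As $f_{j+1}-f_j=(\mathcal U_{\delta_{j+1}}-\mathrm{id})(f_j-1)$ and $\gamma>1/2$, we obtain
\[ \|f_J-f_0\|_{-1,p}\ll\sum_{j<J}\delta_j(4^{-\gamma j}+\delta_j^2)\ll R^{-2}. \]

The kernel of $\mathcal U_\delta$ is smooth at scale $\delta$, so its eigenvalue in degree $\ell$ is $\ll_i(\delta\ell)^{-i}$ for every $i$. By \eqref{eell} and Lemma \ref{large},
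\[ \|f_J-1\|_{-1,p}^2\le\|f_J-1\|_{-1,2}^2\ll\sum_{\ell\le R^{3/4}}\frac{R^{-21/5}}\ell+\sum_{\ell>R^{3/4}}\frac{(\delta_J\ell)^{-48}}\ell\ll R^{-4}. \]
Now \eqref{ledoux} gives $W_p(\nu_x,\sigma)\ll R^{-2}$ for the shell. For bounded $R$ this is trivial.

The ball is the disjoint union of the shells with outer radii $R_i=2^{-i}R\ge1$. Since $W_p^p$ is convex and $p<2$, the orbit of the ball satisfies
\[ W_p^p\ll\sum_i(R_i/R)^4R_i^{-2p}\ll R^{-2p}\ll N^{-p/2}.\qedhere \]
\end{proof}

\section{Random rotations}

The remaining upper bounds use the linearization method of \cite{AST,LED}. Let $M$ be a compact homogeneous manifold of dimension $d\ge2$. For $0<t\le1$ let $\Gamma_t(y,y')=\int_t^\infty\nabla_yP(s,y,y')\dd s$. This vector field has mean zero in $y'$, and
\begin{equation}\label{gamma}
|\Gamma_t|\ll(\rho+\sqrt t)^{1-d},\qquad|\nabla_{y'}\Gamma_t|\ll(\rho+\sqrt t)^{-d}.
\end{equation}
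Let $g_1,\dots,g_N$ be independent group elements whose laws average to the Haar measure, and let $\nu=N^{-1}\sum_i\delta_{g_i}$. For fixed $x$ put $v_t(y)=N^{-1}\sum_i\Gamma_t(y,g_ix)$. Then $\mathrm{div}\,v_t=1-P_t\nu_x$, so $\|P_t\nu_x-1\|_{-1,p}\le\|v_t\|_p$. Also $\E v_t(y)=0$, and for $p\ge2$ Rosenthal's inequality gives
\begin{equation}\label{rosenthal}
\E|v_t(y)|^p\ll N^{-p/2}\|\Gamma_t(y,\cdot)\|_2^p+N^{1-p}\|\Gamma_t(y,\cdot)\|_p^p.
\end{equation}
The same bound holds for the differences $v_t-v_{t'}$, with $\Gamma_t-\Gamma_{t'}$ on the right.

\begin{proof}[Proof of Theorem \ref{classification}]
The bound $W_p\gg N^{-1/d}$ holds for all measures with $N$ atoms, by comparing volumes. If $d\le2$, then $M$ is a circle, a flat torus or a round sphere. On the sphere $G$ acts through all of $\SO$, so Theorem \ref{main} supplies the remaining lower bound.

On a circle or a flat torus $G$ acts by translations, and all orbits are congruent. It suffices to take one point from each cell of a partition into $N$ sets of equal measure and diameter $\ll N^{-1/d}$, which exists by \cite{GL}.

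Next let $M=S^2$ and $p<2$. The sizes of the balls in Theorem \ref{ball} are $\asymp R^4$. Repeatedly subtracting the largest possible size, we write $N=N_0+N_1+\cdots+N_i+O(1)$, where the $N_j$ are such sizes and $N_j\le(1-c)^jN$ with a universal $c>0$. Take the union of these balls, with multiplicity, and $O(1)$ arbitrary rotations. By convexity,
\[ W_p^p(\nu_x,\sigma)\ll N^{-1}\Big(1+\sum_jN_j^{1-p/2}\Big)\ll N^{-p/2}. \]

In the remaining cases $d\ge2$, and by monotonicity we may assume that $p>6$. Let the $g_i$ be Haar distributed, and put $\delta=N^{-1/d}$ and $t=\delta^2$. By \eqref{ledoux}, $W_p(\nu_x,\sigma)\ll\delta+\|v_t\|_p$. By \eqref{gamma} and \eqref{rosenthal}, $\E\|v_t\|_p\ll r_N$.

To treat all $x$ at once we use Talagrand's inequality \cite{TA,BOU}. Suppose that $v$ is a sum of independent centered vectors of norm at most $b$ in a separable Banach space, and that $\E\phi(v)^2\le\varsigma^2$ for all functionals $\phi$ of norm $1$. Then
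\[ \Pr\big(\|v\|>2\E\|v\|+C(\varsigma\sqrt u+bu)\big)\le e^{-u}\qquad(u>0). \]
For $v=v_t$ in $L^p$, \eqref{gamma} gives $b\ll\delta^{1+d/p}$. Young's inequality with $q=2p/(p+2)\in(3/2,2)$ gives
\[ \varsigma\ll N^{-1/2}\|(\rho(y,\cdot)+\delta)^{1-d}\|_q\ll N^{-1/2}+\delta^{1+d/p}. \]
Taking $u=2\log N$, we find that $W_p(\nu_x,\sigma)\ll r_N$ with probability at least $1-N^{-2}$. For large $N$ this holds with positive probability simultaneously on a $\delta$-net of $O(N)$ points $x$. The function $x\mapsto W_p(\nu_x,\sigma)$ is $1$-Lipschitz, so it then holds for all $x$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{third}]
We use stratified sampling, a standard device in discrepancy theory \cite{BEC}. Let $2\le p\le4$. Partition $\SO$ into $N$ cells of equal measure and diameter $\ll N^{-1/3}$ \cite{GL}, and let $g_i$ be uniform in the $i$th cell. Put $t_0=1/N$, $t=(\log N)^3/N$ and $T=N^{-2/3}$, and fix $x$.

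By Bernstein's inequality for sums of independent variables, $\Pr(|P_t\nu_x(y)-1|>\varepsilon)\le2e^{-c\varepsilon^2Nt}$ for $0<\varepsilon\le1$. Take $\varepsilon=(\log N)^{-1/2}$, and apply this on a net of $N^{O(1)}$ points $y$. We get $\|P_t\nu_x-1\|_\infty\le2\varepsilon$ with probability $1-O(N^{-10})$. On this event, two applications of \eqref{ledoux} give
\begin{equation}\label{threeterms}
W_p(\nu_x,\sigma)\le O(N^{-1/2})+O(\|v_{t_0}-v_t\|_p)+(1+o(1))\|v_t\|_p.
\end{equation}
For $0<s<s'\le1$, rotation invariance and Parseval's formula show that
\[ \|(\Gamma_s-\Gamma_{s'})(y,\cdot)\|_2^2=\sum_{\ell\ge1}(2\ell+1)\frac{(e^{-\lambda_\ell s}-e^{-\lambda_\ell s'})^2}{\lambda_\ell}=\log\frac{s'}s+O(1). \]
Hence \eqref{rosenthal} with exponent $4$ gives $\E\|v_{t_0}-v_t\|_4^4\ll((\log\log N)/N)^2$, which is negligible. By independence we also have $\E|v_t(y)-v_T(y)|^2\le(\log(T/t)+O(1))/N$.

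By \eqref{gamma}, the oscillation of $g\mapsto\Gamma_T(y,gx)$ on a cell is $\ll\sqrt T(\rho(y,gx)+\sqrt T)^{-2}$ for any $g$ in the cell. Adding the variances gives $\E|v_T(y)|^2\ll1/N$. Consequently
\[ \E|v_t(y)|^2\le(1+o(1))\frac{\log N}{3N},\qquad\E|v_t(y)|^4\le3\big(\E|v_t(y)|^2\big)^2+O(N^{-2}), \]
where the second bound follows by expanding the fourth power. H\"older's inequality now yields
\[ \E|v_t(y)|^p\le(3^{(p-2)/2}+o(1))\Big(\frac{\log N}{3N}\Big)^{p/2}=\Big(\frac13+o(1)\Big)\Big(\frac{\log N}N\Big)^{p/2}. \]
All estimates are uniform in $x$ and $y$. By \eqref{threeterms}, $\E\W_p(\nu)^p$ satisfies the same bound, and so does some realization of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{walk}]
For $n\ge0$ let $\varepsilon_n$ be the minimum of $1$ and the $W_1$ distance from the law of $S_n$ to the Haar measure. By \cite[Theorem 4]{BOR}, which rests on the work of Varj\'u \cite{VA}, we have $\varepsilon_n\ll e^{-an^{1/3}}$ for some $a>0$. For $0<t\le1$, the gradient bound for the heat kernel gives $|\E P(t,x,S_nx)-1|\ll\varepsilon_nt^{-3/2}$. We claim that
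\[ |\E P(t,x,S_nx)-1|\ll\varepsilon_n^{2/3}/t. \]
This is clear if $t\ge s:=\varepsilon_n^{2/3}$. By the Li--Yau inequality \cite{LY}, $tP(t,x,y)$ is nondecreasing in $t$. So for $t<s$ we have $\E P(t,x,S_nx)\le(s/t)\E P(s,x,S_nx)\ll s/t$, which proves the claim.

Let $\mu=N^{-1}\sum_{n=1}^N\delta_{S_nx}$. For $m\le n$ the element $S_m^{-1}S_n$ has the law of $S_{n-m}$, so
\[ \E\|P_{t/2}\mu-1\|_2^2=\frac1{N^2}\sum_{m,n=1}^N\big(\E P(t,x,S_{|n-m|}x)-1\big)\ll\frac1{Nt}\qquad(0<t\le1). \]
For $t>1$ the left side is $\ll e^{-2t}/N$. Its integral over $t\ge1/N$ is therefore $\ll(\log N)/N$. This integral is the expectation of the series in \eqref{smoothing} at time $1/N$, and the theorem follows.
\end{proof}

\end{document}
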